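# The Price of Sparse Updates: Optimal Training with One Entry per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse optimizers such as TACO change about one entry per neuron in each step, yet they can be competitive with dense optimizers. We determine what this restriction costs. Consider an objective on $m\times n$ matrices, $m\ge n$, that is $L$-smooth in the spectral norm, with initial gap $\Delta$ and gradient variance $\nu^2$. If each step may change $s$ entries, then at large width the minimax number of steps to an $\varepsilon$-stationary point is
$$
\Theta\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{rm}{s}+\frac{r\nu^2}{\varepsilon^2}\Big)\right).
$$
The parameter $r$ moves the stationarity measure from the Frobenius norm ($r=1$) to the nuclear norm ($r=n$). The lower bound holds for all randomized algorithms, even with unlimited memory and an additional low-rank update. We also give a stateless one-sparse optimizer that is minimax optimal for $r=1$, even among dense methods. TACO can be slower by a factor of order $n$. Finally, we find the sharp constant for ternary updates. On Gaussian gradients with $r=o(n)$ equal components, the best signed permutation achieves asymptotically a fraction $\sqrt{1-n^{-2/r}}$ of Muon's first-order descent.

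## 1 Introduction

A $5120\times5120$ attention matrix in OPT-13B has about 26 million entries. AdamW and Muon rewrite all of them at every step. TACO (Jiang et al., 2026) rewrites at most 5120: in each column it keeps only the sign of the largest entry of its gradient history. Standard compression bounds allow such a method to be 5120 times slower. Nevertheless, Jiang et al. report competitive fine-tuning at equal step counts.

Their theory does not explain this. Their convergence bound involves the $1\to1$ smoothness constant, which grows with width even for least squares. Their $\mu$P result assumes that the column winners spread evenly over the rows, while their own measurements show strong concentration in some layers. This leaves a basic question open:

> *How many weights must an optimizer change per step to keep pace with the best dense optimizer, and which ones should it change?*

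We answer it under spectral smoothness, the usual assumption in the analysis of Muon. Our contributions are:

(*i*) **Tight complexity of sparse updates.** We determine the minimax number of steps, up to absolute constants, for every update budget and noise level. With exact gradients and the Frobenius criterion, order one entry per neuron is necessary and sufficient to avoid a slowdown; see Section 3.

(*ii*) **An optimal stateless optimizer.** Every matrix $G$ has an explicit unbiased one-sparse rounding of spectral norm at most $\sqrt{32}\|G\|_F$. This gives width-independent step sizes without a balance assumption; see Section 4.

(*iii*) **A sharp law for ternary updates.** For Gaussian gradients with any spectrum, we compute the descent of the best signed permutation. It matches Muon at rank $o(\log n)$, where TACO's selection rule loses a factor $n^{1/2-o(1)}$; see Section 5.

## 2 Related Work

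**Compressed optimization.** Guarantees for Top-$s$ compression and error feedback involve the ratio $mn/s$ (Stich et al., 2018; Richtárik et al., 2021). Related nonconvex lower bounds restrict the algorithm class and prescribe the compressor (Huang et al., 2022; Gruntkowska et al., 2024). Here the algorithm sees the whole gradient and may choose the entries by any rule. We know of no earlier tight bound in this model.

**Oracle lower bounds and rigidity.** We build on the randomly rotated chains of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). Those constructions count queries. To count weight changes, we add a gate that reveals the next link only near the span of the earlier ones. We combine it with matrix rigidity (Valiant, 1977), proved by counting sign patterns as in Alon et al. (1985).

**Matrix sparsification and rounding.** Entrywise sampling approximates a matrix in spectral norm with a logarithmic overhead (Achlioptas and McSherry, 2007; Braverman et al., 2021). Our general upper bound avoids the overhead through a short reduction to Lau et al. (2024), who build on Batson et al. (2012) and Reis and Rothvoss (2020). Our explicit rule uses the sorting idea of Shmoys and Tardos (1993) and the acceptance rule of Alaei (2014).

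**Spectral optimizers and random assignment.** Muon approximates steepest descent in the spectral norm (Jordan et al., 2024; Bernstein and Newhouse, 2024), which also governs $\mu$P scaling (Yang et al., 2023). Our ternary law interpolates between Gaussian optimal transport (Gelbrich, 1990) and assignment with independent Gaussian costs (Mordant and Segers, 2021). Its variational formula is an information-constrained transport problem of the kind studied by Bai et al. (2023).

## 3 The Complexity of Sparse Updates

**Setup and notation.** We minimize $F(W)=\mathbb E f(W;\xi)$ over $\mathbb R^{m\times n}$, starting from $W_0=0$. After transposing, $m\ge n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letters $c,C$ denote positive absolute constants.

**Assumption 1** (Bounded gap and spectral smoothness). $F(0)-\inf F\le\Delta$, and $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_2$ for all $W,W'$.

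**Assumption 2** (Stochastic gradients). For all $W$, $\mathbb E\nabla f(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla F(W)\|_F^2\le\nu^2$.

For example, consider a square hidden layer with output $n^{-1}a^\top\varphi(Wx)$, where $\|a\|_\infty\le1$ and $\|x\|_2^2\le n$. If $\varphi$ and the loss have bounded first and second derivatives, then $L$ and $\nu$ are bounded independently of $n$.

For an integer $1\le r\le n$, we measure stationarity by
$$
\|G\|_{[r]}=\max\{\langle G,A\rangle:\ \|A\|_2\le1,\ \|A\|_F^2\le r\}.
$$
Thus $\|G\|_{[1]}=\|G\|_F$ and $\|G\|_{[r]}\le\sqrt r\|G\|_F$. If $\operatorname{rank}G\le r$, then $\|G\|_{[r]}=\|G\|_*$.

**Update budgets.** A matrix has *cost at most $s$* if it equals $S+Z$, where $S$ has at most $s$ nonzero entries and $\operatorname{rank}Z\le s/m$.

At step $t$, a *budget-$s$ algorithm* observes $f(W_t;\xi_t)$ and $\nabla f(W_t;\xi_t)$ for a fresh sample $\xi_t$. It then chooses $W_{t+1}$ so that $W_{t+1}-W_t$ has cost at most $s$. After $T$ steps it returns any matrix $\widehat W$. Its memory, computation and randomness are unrestricted. The model includes TACO, Top-$s$ methods with error feedback, block coordinate descent, and methods with low-rank updates.

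Let $T^\star$ be the least $T$ for which some budget-$s$ algorithm guarantees $\mathbb E\|\nabla F(\widehat W)\|_{[r]}\le\varepsilon$ under Assumptions 1 and 2.

**Theorem 1** (Minimax complexity of sparse updates). *Let $s\ge1$ and $1\le r\le n\le m$ be integers, let $L\Delta\ge C\varepsilon^2$, and put*
$$
\mathcal T=\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{rm}{s}+\frac{r\nu^2}{\varepsilon^2}\Big).
$$

*(a) $T^\star\le C\mathcal T$. This is attained by an algorithm that changes at most $s$ entries per step.*

*(b) If $m\ge C(L\Delta/\varepsilon^2)^2\log\mathcal T$, then $T^\star\ge c\mathcal T$. This holds even when all stochastic gradients have rank at most $r$.*

At large width, sparsity therefore costs only a constant factor exactly when
$$
s\gtrsim\frac{rm}{1+r\nu^2/\varepsilon^2}.
$$

- For the Frobenius criterion with exact gradients, the threshold is $s\asymp m$. On square matrices this is TACO's budget.
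- For the nuclear criterion with exact gradients, the threshold is $s\asymp mn$, so sparsity saves no weight changes. Once $\nu\ge\varepsilon$, the budget $s=m$ suffices again.
- Low-rank updates with the same parameter count never improve the minimax rate over sparse updates.
- Taking $n=r=1$ shows that, in Euclidean dimension $m$, no rule for choosing $s$ coordinates avoids the factor $m/s$.

The main difficulty is part (b). Its hard function hides a sequence of dense directions. To find the next direction, an algorithm must move far along the previous one while staying close to their span in nuclear norm. Rigidity shows that every such move costs $\Omega(rm)$.

## 4 NACHO: A Norm-Aware, Contention-Handling, One-sparse Optimizer

**From TACO to NACHO.** Let $\mathcal S(G)$ be TACO's matrix, which holds the sign of the largest-magnitude entry of each column. Its columns choose rows without regard to one another, and this can be costly.

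Take $m=n$, $z=\mathbf 1/\sqrt n$ and $F(W)=\frac12\|Wz-z\|_2^2$. Then $L=1$ and $\Delta=1/2$. All columns of the gradient coincide, as do all columns of TACO's sparse history. With a common tie-breaking rule, TACO changes one row per step. Hence, for any step sizes,
$$
\|\nabla F(W_t)\|_F=\|W_tz-z\|_2\ge\sqrt{1-t/n}\qquad(t\le n).
$$
At accuracy $1/2$, TACO needs $\Omega(n)$ steps where Theorem 1 gives $O(1)$.

The following rule limits the load on every row. It also chooses between a column-wise and a row-wise update. Both are needed, because a gradient may be spread over a single column.

> **Algorithm 1: balanced one-sparse rounding $\mathcal B(G)$.** Set $\mathcal B(0)=0$.
>
> 1. Toss a fair coin. On tails, transpose $G$ now and transpose the result at the end.
> 2. Let $a_i$ and $b_j$ be the Euclidean norms of row $i$ and column $j$. A nonzero entry is *eligible* if $b_j\le a_i$ (on tails, if $b_j<a_i$). Put $p_{ij}=|G_{ij}|a_i/(b_j\|G\|_F)$ for eligible entries, and $p_{ij}=0$ otherwise.
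> 3. Each row $i$ lays half-open intervals of lengths $p_{ij}$ end to end from $0$, in decreasing order of $b_j$. It draws an independent uniform $U_i\in[0,1)$ and *proposes* to every column whose interval meets $U_i+\mathbb Z$.
> 4. Each column $j$ scans the rows in order. If it has accepted nothing yet, it accepts a proposal from row $i$ with probability $1/(2-\sum_{i'<i}p_{i'j})$.
> 5. Each accepted entry receives the value $4\|G\|_F\operatorname{sign}(G_{ij})\,b_j/a_i$. All others are zero.

The output is ternary up to row and column scales. It takes $O(mn+m\log m)$ operations to compute.

**Theorem 2** (Balanced one-sparse rounding). *For every $G$, the matrix $\mathcal B(G)$ has at most one nonzero per column or at most one per row. Moreover,*
$$
\mathbb E\,\mathcal B(G)=G,\qquad\text{and always}\qquad\|\mathcal B(G)\|_2\le\sqrt{32}\,\|G\|_F .
$$

**$\mu$P scaling.** For $G\ne0$, the direction $\sqrt{m/n}\,\mathcal B(G)/\|G\|_F$ always has spectral norm $O(\sqrt{m/n})$. By Jensen's inequality, its expected spectral norm is $\Theta(\sqrt{m/n})$ whenever $G$ has bounded stable rank.

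**Convergence of NACHO.** The optimizer uses one sample per step and keeps no state:
$$
W_{t+1}=W_t-\eta\,\mathcal B\big(\nabla f(W_t;\xi_t)\big).
$$

**Theorem 3** (Convergence of NACHO). *Let Assumptions 1 and 2 hold. Put $\kappa=1+2\nu^2/\varepsilon^2$ and $\eta=1/(32L\kappa)$. If $T\ge128\kappa L\Delta/\varepsilon^2$, a uniformly random $\widehat W\in\{W_0,\dots,W_{T-1}\}$ satisfies $\mathbb E\|\nabla F(\widehat W)\|_F\le\varepsilon$.*

By Theorem 1(b), no dense optimizer with unlimited state has a better worst-case rate for this criterion. When $\nu=0$, apply Theorem 3 at accuracy $\varepsilon/\sqrt r$. This shows that NACHO, with the single step size $1/(32L)$, is optimal among budget-$m$ algorithms for every $r$ at once.

## 5 Ternary Updates, Muon, and Winner Concentration

We now ask for the sharp constant in a single step. A direction with $\|D\|_2\le1$ and *gain* $\langle G,D\rangle$ guarantees a decrease of $\langle G,D\rangle^2/(2L)$. Muon's polar direction has the largest possible gain, $\|G\|_*$.

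Backpropagation produces sums of outer products, which we model by
$$
G=\frac1n\sum_{l=1}^r\sigma_l\,\delta_lx_l^\top,\qquad \delta_l,x_l\sim\mathcal N(0,I_n)\text{ independent},\quad\sigma_l>0. \tag{1}
$$
In this section $r$ is any positive integer. Let $I(\rho)=-\frac12\log(1-\rho^2)$, and define
$$
\Psi(R)=\max\Big\{\sum_l\sigma_l\rho_l:\ \rho\in[0,1)^r,\ \sum_lI(\rho_l)\le R\Big\}.
$$

**Theorem 4** (Sharp law for ternary updates). *Let $G$ follow (1). As $n\to\infty$, uniformly in $r$, $\sigma$ and $k\in\{1,\dots,n\}$,*
$$
\mathbb E\max_{\Pi\text{ signed permutation}}\langle G,\Pi\rangle=(1+o(1))\,\Psi(\log n),
$$
$$
\mathbb E\max_{\|D\|_2\le1,\ \operatorname{nnz}(D)\le kn}\langle G,D\rangle\le(1+o(1))\,\Psi(k\log n)\le(1+o(1))\sqrt k\,\Psi(\log n).
$$
*If $r=o(n)$, then $\mathbb E\|G\|_*=(1+o(1))\sum_l\sigma_l$.*

Choosing equal $\rho_l$ gives $\Psi(\log n)\ge\sqrt{1-n^{-2/r}}\sum_l\sigma_l$, with equality when the $\sigma_l$ are equal. A signed permutation therefore matches Muon's gain when $r=o(\log n)$.

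The theorem also supports TACO's update format. Neither real values nor more entries per column asymptotically improve the squared expected gain per written entry. TACO's selection rule, however, is far from this optimum.

**Theorem 5** (Winner concentration). *Let $G$ follow (1) with $r=o(\log n)$. With probability tending to one, some row wins $n^{1-o(1)}$ columns of $\mathcal S(G)$, and*
$$
\|\mathcal S(G)\|_2=n^{1/2-o(1)},\qquad\frac{\langle G,\mathcal S(G)\rangle}{\|\mathcal S(G)\|_2}\le n^{-1/2+o(1)}\sum_l\sigma_l .
$$

The balance assumption of Jiang et al. requires $O(1)$ wins per row on square matrices. In this model it fails by nearly the largest possible factor.

## 6 Conclusion

Under spectral smoothness, a budget of $s$ entries per step adds exactly order $(rm/s)L\Delta/\varepsilon^2$ steps to the minimax complexity. One entry per neuron achieves the optimal Frobenius rate with no optimizer state, provided the entries are balanced.

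These results are theoretical, and we have not tested NACHO on language models. The general algorithm in Theorem 1(a) stores a dense gradient average, and Section 5 concerns one step in a Gaussian model.

---

# Supplementary Material

**Organization of the Appendix.** Section A.1 proves Theorem 1(a), and Sections A.2–A.4 prove Theorem 1(b). Section A.5 analyzes NACHO. Section A.6 proves Theorems 4 and 5.

## A Theoretical Analysis and Proofs

We use two elementary facts. Assumption 1 gives
$$
F(W-\eta D)\le F(W)-\eta\langle\nabla F(W),D\rangle+\tfrac12L\eta^2\|D\|_2^2. \tag{2}
$$
If $A$ has row norms $a_i$ and column norms $b_j$, Cauchy–Schwarz gives
$$
\sum_j|A_{ij}|b_j\le a_i\|A\|_F,\qquad\sum_i|A_{ij}|a_i\le b_j\|A\|_F. \tag{3}
$$

### A.1 The Upper Bound

We use the following case of Lau et al. (2024, Theorem 1.2). Let $M_e\succeq0$ be finitely many $N\times N$ matrices with $\sum_eM_e\preceq I$. Let $\theta\in(0,1)$, and let $\mathcal H$ be a subspace of weight vectors of codimension at most one. Then there are weights $y_e\ge0$, at most $CN/\theta^2$ of them nonzero, with $y-\mathbf 1\in\mathcal H$ and $\|\sum_e(y_e-1)M_e\|_2\le\theta$.

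**Lemma 1.** *If $\|A\|_2\le1$ and $\|A\|_F^2\le r$, there is a random $D$ with $\mathbb ED=A$, $\|D\|_2\le2$ and $\operatorname{nnz}(D)\le Crm$.*

*Proof.* For each nonzero entry of $A$, define
$$
w_{ij}=|A_{ij}|^{1/2}\Big(\sqrt{b_j/a_i}\;e_i,\ \operatorname{sign}(A_{ij})\sqrt{a_i/b_j}\;e_j\Big)\in\mathbb R^{m+n}.
$$
By (3) and $(u+v)^2\le2u^2+2v^2$, we have $\sum w_{ij}w_{ij}^\top\preceq2\sqrt r\,I$. The upper right block of $\sum y_{ij}w_{ij}w_{ij}^\top$ is $D=(y_{ij}A_{ij})$.

Fix any matrix $H$. Apply the cited theorem to $w_{ij}w_{ij}^\top/(2\sqrt r)$, with $\theta=1/(2\sqrt r)$ and the constraint $\langle H,D-A\rangle=0$. It gives $D$ with $\|D-A\|_2\le1$, $\operatorname{nnz}(D)\le Crm$ and $\langle H,D\rangle=\langle H,A\rangle$.

Hence no hyperplane strictly separates $A$ from the compact set $\{D:\|D\|_2\le2,\ \operatorname{nnz}(D)\le Crm\}$. So $A$ lies in its convex hull. ∎

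The convex combination can be chosen measurably in $A$, by Carathéodory's theorem and measurable selection.

*Proof of Theorem 1(a).* Work in rounds. At the current point $W$, let $G=\nabla F(W)$, and let $\tilde G$ be the average of $B=1+\lceil4r\nu^2/\varepsilon^2\rceil$ stochastic gradients. Choose $A$ attaining $\|\tilde G\|_{[r]}$ and draw $D$ from Lemma 1. Move to $W-\eta D$ over $\lceil Crm/s\rceil$ steps.

Conditionally on $W$, Jensen's inequality gives
$$
\mathbb E\langle G,D\rangle=\mathbb E\langle G,A\rangle\ge\mathbb E\|\tilde G\|_{[r]}-\sqrt r\,\mathbb E\|\tilde G-G\|_F\ge\|G\|_{[r]}-\varepsilon/2.
$$
Take $\eta=\varepsilon/(8L)$ and sum (2) over $J=\lceil32L\Delta/\varepsilon^2\rceil$ rounds. The starting point $\widehat W$ of a uniformly random round satisfies
$$
\mathbb E\|\nabla F(\widehat W)\|_{[r]}\le\frac{\Delta}{\eta J}+\frac\varepsilon2+2L\eta\le\varepsilon.
$$
The number of steps is $J(B+\lceil Crm/s\rceil)=O(\mathcal T)$. ∎

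### A.2 Rigid Random Subspaces

In Sections A.2–A.4 we work in $\mathbb R^{m\times r}$ with the normalized quantities
$$
(A,B)=\langle A,B\rangle/r,\qquad|A|=\|A\|_F/\sqrt r,\qquad|A|_1=\|A\|_*/r.
$$
They satisfy
$$
|A|/\sqrt r\le|A|_1\le|A|\le\|A\|_2,\qquad(A,B)\le\|A\|_2|B|_1. \tag{4}
$$
Let $Y_1,\dots,Y_K$ be a uniformly random orthonormal frame for $(\cdot,\cdot)$. Write $Y(y)=\sum_ty_tY_t$.

**Lemma 2** (Flatness and rigidity). *There is an absolute $c_0\in(0,1/10)$ such that, if $m\ge CK$, then with probability at least $7/8$ the following hold for all $y\in\mathbb R^K$:*

*(P1) $\|Y(y)\|_2\le12\|y\|_2$.*

*(P2) $|Y(y)-M|_1\ge c_0\|y\|_2$ for every $M$ of cost at most $c_0mr$.*

*Proof.* Both are homogeneous properties of the span of the frame. We may therefore use the span of independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_K$. Write $\Gamma(y)=\sum_ty_t\Gamma_t$ and $N=mr$.

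Recall that the singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie in $\sqrt p\pm(\sqrt q+u)$ with probability at least $1-2e^{-u^2/2}$. Apply this to the $N\times K$ matrix with columns $\Gamma_t$. Apply it also to $\Gamma(y)$ for $y$ in a $\frac12$-net of the sphere, of size at most $5^K$. For $m\ge CK$, with probability at least $15/16$, all unit $y$ satisfy
$$
\sqrt m/2\le|\Gamma(y)|\le2\sqrt m,\qquad\|\Gamma(y)\|_2\le6\sqrt m. \tag{5}
$$
This gives (P1).

For (P2), put $\delta=1/400$ and $c_0=\delta^2/24$. We use Warren's bound in the form that allows zero signs: $N\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(8edN/v)^v$ sign patterns (Warren, 1968; Alon, 1995). Matrices of rank at most $\lfloor\delta r\rfloor$ are quadratic in $v=\lfloor\delta r\rfloor(m+r)\le2\delta N$ variables. They therefore have at most $(8e/\delta)^{2\delta N}\le e^{N/16}$ sign patterns. This bound also holds when $v=0$.

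Fix a unit $y$ and let $\Gamma=\Gamma(y)$. By Hoeffding's inequality, the following hold except with probability $e^{-2\delta^2N}+e^{N/16-N/8}$:

- At most $2\delta N$ entries of $\Gamma$ have magnitude at most $\delta$.
- For every $Z$ of rank at most $\lfloor\delta r\rfloor$, the signs of $\Gamma$ and $Z$ differ in more than $N/4$ entries.

Let $M=S+Z_0$, with $\operatorname{nnz}(S)\le c_0N$ and $\operatorname{rank}Z_0\le c_0r$. For each $Z$ as above, at least $N/9$ entries have $S_{ij}=0$, $|\Gamma_{ij}|>\delta$ and differing signs. Thus $\|\Gamma-S-Z\|_F\ge\delta\sqrt N/3$.

By the Eckart–Young theorem, singular value number $\lfloor\delta r\rfloor+1$ of $\Gamma-S$ is at least $\delta\sqrt m/3$. By Weyl's inequality, $\Gamma-M$ has at least $\delta r/2$ singular values this large. Hence $|\Gamma-M|_1\ge\delta^2\sqrt m/6=4c_0\sqrt m$.

For $m\ge CK$, this holds with probability at least $15/16$ at every point of a $c_0$-net of size at most $(3/c_0)^K$. By (5), passing from the net to an arbitrary unit $y$ loses at most $2c_0\sqrt m$. Therefore $|\Gamma(y)-M|_1\ge2c_0\sqrt m\ge c_0|\Gamma(y)|$. ∎

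### A.3 The Gated Chain

Gradients of functions of $X\in\mathbb R^{m\times r}$ are taken with respect to $(\cdot,\cdot)$. We fix an absolute constant $w\ge3$ below and put $d=(4w+2)/c_0$. Choose the following $C^\infty$ functions on $\mathbb R$:

- $\gamma$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\tau(u)=u(1-\gamma(2|u|))$. It vanishes for $|u|\le1/2$ and equals $u$ for $|u|\ge1$.
- $\alpha(u)=1-\gamma(u-d+1)$. It vanishes for $u\le d$ and equals $1$ for $u\ge d+1$.
- $\beta\ge0$ is supported in $[-2,3]$, is nondecreasing on $(-\infty,2]$, and has $\beta'\ge3$ on $[-1,2]$.
- $\psi$ is nondecreasing, vanishes on $(-\infty,1]$, is constant on $[d+2,\infty)$, and has $\psi'\ge d+2+\sup|\beta'|$ on $[2,d+1]$.

The functions $\gamma,\tau,\beta$ do not depend on $w$. Checking the ranges $u\le-1$, $-1\le u\le2$ and $2\le u\le d+1$ gives
$$
u-\psi'(u)-\beta'(u)\le-1\qquad\text{for all }u\le d+1. \tag{6}
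$$

Next define the smoothed nuclear norm $h(E)=\frac1r\operatorname{tr}(I+E^\top E)^{1/2}-1$. It satisfies
$$
|E|_1-1\le h(E)\le|E|_1,\qquad|\nabla h|\le1,\qquad0\preceq\nabla^2h\preceq I. \tag{7}
$$
The first bound follows from $u\le\sqrt{1+u^2}\le1+u$ for $u\ge0$. The second follows from $\nabla h=E(I+E^\top E)^{-1/2}$. The function is convex because $r(h+1)$ is the nuclear norm of $E$ stacked on $I$. Finally, concavity of $M\mapsto\operatorname{tr}M^{1/2}$ gives $h(E+H)\le h(E)+(\nabla h(E),H)+\frac12|H|^2$.

Write $z_t=(Y_t,X)$, with the convention $\alpha(z_0)=1$, and set
$$
P=\sum_{t=1}^K\alpha(z_{t-1})\psi(z_t),\qquad Q=\sum_{t=1}^K\beta(z_t)\prod_{i<t}\alpha(z_i),
$$
$$
E(X)=X-\sum_{t=1}^K\tau(z_t)Y_t,\qquad g=\gamma\big(h(E(X))/w\big),\qquad\chi=\gamma\big(|X|^2/R^2\big).
$$
The hard function is
$$
\Phi(X)=\tfrac12|X|^2-\chi\,(P+gQ).
$$
The chain $P$ is flat in every unexplored direction. The term $Q$ points toward the next direction, but the gate $g$ hides it unless $X$ is near the explored span.

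The first and second derivatives of $X\mapsto E(X)$ are bounded in terms of $\tau$ alone. By (7), $|\nabla g|\le C/w$ with $C$ independent of $w$. Fix $w\ge3$ so large that
$$
\sup\beta\cdot\sup|\nabla g|\le1/24. \tag{8}
$$

**Lemma 3** (Regularity). *There are absolute constants $C_1,C_2\ge1$ such that, for every orthonormal frame and every $R\ge K$,*
$$
\|\nabla^2\Phi\|_{\rm op}\le C_1,\quad\Phi(0)-\inf\Phi\le C_1K,\quad|\nabla(\chi gQ)|^2\le C_1,\quad|\nabla(\chi(P+gQ))|\le C_2K.
$$

*Proof.* As a function of $z$, $P$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. So $0\le P\le CK$, $|\nabla P|\le C\sqrt K$ and $\|\nabla^2P\|_{\rm op}\le C$.

Given $z$, let $t_0$ be the first index with $z_{t_0}<7/2$. Near $z$ we have $Q=\beta(z_{t_0})\pi$, where $\pi=\prod_{i<t_0}\alpha_i$ and $\alpha_i=\alpha(z_i)$. If there is no such index, $Q$ vanishes near $z$. In particular, $0\le Q\le\sup\beta$.

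The function $1-\alpha$ is nonnegative with bounded second derivative, so $(\alpha')^2\le C(1-\alpha)$. Hence
$$
\sum_i(\partial_i\pi)^2\le C\sum_i(1-\alpha_i)\prod_{l\ne i}\alpha_l\le C,
$$
$$
\sum_{i<j}(\partial_i\partial_j\pi)^2\le C^2\sum_{i<j}(1-\alpha_i)(1-\alpha_j)\prod_{l\ne i,j}\alpha_l\le C^2.
$$
Here the sums are the probabilities of exactly one and exactly two failures among independent trials. The diagonal second derivatives of $\pi$ are also bounded. Thus $Q$ has bounded gradient and Hessian, uniformly in $K$.

The same holds for $g$, by (7). Finally, $|\nabla\chi|\le C/R$ and $\|\nabla^2\chi\|_{\rm op}\le C/R^2$. The product rule gives the derivative bounds, and $0\le\chi(P+gQ)\le CK$ gives the gap. ∎

From now on, $R=(C_2K+1)\sqrt r$.

**Lemma 4** (No early stationary points). *Suppose (P1) holds. If $|\nabla\Phi(X)|_1<1/24$, then $|X|<R$ and $z_t>d+1$ for all $t$.*

*Proof.* If $|X|\ge R$, then (4) and Lemma 3 give $|\nabla\Phi|_1\ge R/\sqrt r-C_2K=1$. So $|X|<R$, and $\chi=1$ near $X$. Consequently,
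$$
\nabla\Phi=X-Y(p)-Q\nabla g,\qquad\text{where }p_t=\partial_tP+g\,\partial_tQ.
$$
By (8), $|X-Y(p)|_1<1/12$. Pair this matrix with $Y(y)$ for unit $y$, and use (P1) and (4). This gives
$$
\|z-p\|_2<1. \tag{9}
$$

We first show that $g=1$. If $|z_t|\ge1$, then $\tau(z_t)=z_t$. If $|z_t|<1$ and $t\ne t_0$, then $p_t=0$ and $|\tau(z_t)|\le|z_t|$. In both cases $|p_t-\tau(z_t)|\le|p_t-z_t|$. At $t=t_0$, this inequality can fail by at most $1$. Hence
$$
h(E(X))\le|E(X)|_1\le|X-Y(p)|_1+\|p-\tau(z)\|_2<3\le w,
$$
so $g=1$.

Now suppose some $z_t\le d+1$, and take the first such $t$. Then $\alpha(z_i)=1$ for all $i<t$. Since $\alpha,\alpha',\beta,\psi\ge0$, we have $p_t\ge\psi'(z_t)+\beta'(z_t)$. By (6), $z_t-p_t\le-1$, which contradicts (9). ∎

### A.4 The Lower Bound

*Proof of Theorem 1(b).*

**Scaling.** Put
$$
\lambda=50\varepsilon,\qquad\varrho=\frac{C_1\lambda}L,\qquad K=\Big\lfloor\frac{L\Delta}{C_1^2\lambda^2}\Big\rfloor\ge2,\qquad\frac1q=1+\frac{r\nu^2}{C_1\lambda^2}.
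$$
Let $X$ consist of the first $r$ columns of $W/\varrho$. For $\xi\sim\operatorname{Bernoulli}(q)$, define
$$
f(W;\xi)=\lambda\varrho\Big[\tfrac12|X|^2-\chi\Big(P+\frac\xi q\,gQ\Big)\Big].
$$
Then $F=\lambda\varrho\,\Phi(X)$. Its ordinary gradient is $(\lambda/r)\nabla\Phi(X)$, padded with zero columns. Thus
$$
\|\nabla F\|_{[r]}=\|\nabla F\|_*=\lambda|\nabla\Phi|_1.
$$
By Lemma 3 and (4), the smoothness constant is at most $C_1\lambda/\varrho=L$, and the gap is at most $\lambda\varrho C_1K\le\Delta$. The variance is at most $(C_1\lambda^2/r)(1/q-1)=\nu^2$. So both assumptions hold for every frame.

Fix a budget-$s$ algorithm with $T\le c\mathcal T$ steps. If $c$ is small enough, then
$$
T\le\frac K{8q}\qquad\text{or}\qquad T\le\frac{(K-1)c_0mr}s. \tag{10}
$$

**A simulated oracle.** We maintain a level $\ell$, initially $1$, at which $Y_1,\dots,Y_{\ell-1}$ have been revealed. Call $X$ *lucky* at level $\ell$ if $|X|^2\le2R^2$ and $|z_t|\ge1/2$ for some $t\ge\ell$.

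If $|X|^2>2R^2$, then $f$ does not depend on the frame near $X$. Suppose instead that $|X|^2\le2R^2$, that $\ell\le K$, and that $X$ is not lucky. Near $X$, the terms with $t\ge\ell$ in $P$ and $E$ vanish, as do the terms with $t>\ell$ in $Q$. After deleting these terms, the only dependence on unrevealed directions is through
$$
\frac\xi q\,\theta_\ell(X)\,\beta(z_\ell),\qquad\theta_\ell=\chi\,g\prod_{i<\ell}\alpha(z_i).
$$
Here $g$ is computed from the truncated $E$, so $\theta_\ell$ depends only on revealed directions. It is smooth and nonnegative, so its gradient vanishes wherever it does. If $\xi\theta_\ell(X)=0$, the displayed term therefore has zero value and gradient.

The simulated oracle always uses this truncated formula. When $\xi\theta_\ell(X)>0$, it reveals $Y_\ell$, answers, and increases the level by one. At level $K+1$ it answers exactly. If no query of the simulated run is lucky, that run coincides with the real one.

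**Luck is unlikely.** Given the past of the simulated run, each unrevealed $Y_t$ is uniform on the unit sphere orthogonal to the revealed directions. By the spherical cap bound, any given query, or the output, is lucky with probability at most
$$
2K\exp\Big(-\frac{mr-K}{16R^2}\Big)\le2Ke^{-cm/K^2}.
$$
The assumption on $m$ makes the total over these $T+1$ points at most $1/8$. It also gives $m\ge CK$. So, with probability at least $3/4$, no point is lucky and (P1) and (P2) hold. Call this event $\mathcal E$.

**Each revelation is costly.** Work on $\mathcal E$, and let $X^{(t)}$ be the query that reveals $Y_t$, if there is one. Since $g(X^{(t)})>0$, (7) gives $|E(X^{(t)})|_1\le2w+1$.

At $X^{(t)}$ we have $\tau(z_t)=0$, because the query is not lucky. At $X^{(t+1)}$ we have $\alpha(z_t)>0$, so $\tau(z_t)>d$. Hence
$$
X^{(t+1)}-X^{(t)}=Y(y)+E',\qquad y_t>d,\qquad|E'|_1\le4w+2=c_0d<c_0\|y\|_2.
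$$
By (P2), this difference does not have cost at most $c_0mr$. A sum of $j$ updates has cost at most $js$, and this remains true after restricting to $r$ columns and rescaling. Consecutive revelations are therefore more than $c_0mr/s$ steps apart.

**Conclusion.** In the second case of (10), $Y_K$ is never revealed on $\mathcal E$. In the first case, revealing $Y_K$ requires $K$ successes among $T$ Bernoulli trials, which has probability at most $qT/K\le1/8$.

In either case, with probability at least $1/2$, the event $\mathcal E$ holds and $Y_K$ is unrevealed. The output then has $|X|^2>2R^2$ or $|z_K|<1/2$. Lemma 4 gives $|\nabla\Phi|_1\ge1/24$ there. Averaging over the frame, some fixed frame satisfies
$$
\mathbb E\|\nabla F(\widehat W)\|_{[r]}\ge\lambda/48>\varepsilon.\qquad∎
$$

### A.5 NACHO Rounding and Convergence

*Proof of Theorem 2.* Fix the coin and work in the resulting orientation. By (3),
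$$
\sum_ip_{ij}\le1,\qquad\sum_jp_{ij}(b_j/a_i)^2\le1. \tag{11}
$$
In particular $p_{ij}\le1$, so row $i$ proposes to column $j$ with probability exactly $p_{ij}$. The acceptance probabilities also lie in $[0,1]$.

We claim that $(i,j)$ is accepted with probability $p_{ij}/2$. By induction on $i$, column $j$ is still free at row $i$ with probability $1-\frac12\sum_{i'<i}p_{i'j}$. This event is independent of $U_i$. Multiplying by $p_{ij}$ and by the acceptance probability proves the claim.

Each nonzero entry is eligible for exactly one outcome of the coin. In that orientation, its unconditional expected value is
$$
\frac12\cdot\frac{p_{ij}}2\cdot4\|G\|_F\operatorname{sign}(G_{ij})\frac{b_j}{a_i}=G_{ij}.
$$

For the norm bound, fix a row $i$. Let $\phi$ equal $(b_j/a_i)^2$ on the interval of column $j$, and zero after the last interval. Sorting and eligibility make $\phi$ nonincreasing and at most $1$. By (11), $\int_0^\infty\phi\le1$. The proposals of row $i$ therefore satisfy
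$$
\sum_{j\text{ proposed}}(b_j/a_i)^2=\sum_{l\ge0}\phi(U_i+l)\le1+\int_0^\infty\phi\le2.
$$
So every output row has squared norm at most $32\|G\|_F^2$. Each column accepts at most once, so the rows have disjoint supports. The spectral norm is thus the largest row norm. ∎

*Proof of Theorem 3.* Write $G_t=\nabla F(W_t)$. By (2) and Theorem 2,
$$
\mathbb E_tF(W_{t+1})\le F(W_t)-\eta\|G_t\|_F^2+16L\eta^2(\|G_t\|_F^2+\nu^2).
$$
Since $16L\eta\le1/2$, summing gives
$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|_F^2\le\frac{2\Delta}{\eta T}+32L\eta\nu^2\le\frac{\varepsilon^2}2+\frac{\nu^2}\kappa\le\varepsilon^2.
$$
Jensen's inequality completes the proof. ∎

### A.6 Gaussian Gradients

Convexity of $u\mapsto-\log(1-u)$ gives $I(\rho/\sqrt k)\le I(\rho)/k$ for real $k\ge1$. Hence
$$
\Psi(kR)\le\sqrt k\,\Psi(R). \tag{12}
$$

*Proof of Theorem 4.*

**Upper bound.** Let $\mathcal D$ be a set of at most $e^{nR}$ matrices, each of spectral norm at most $1$. We claim that $\mathbb E\max_{D\in\mathcal D}\langle G,D\rangle\le\Psi(R)$.

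Choose $\lambda>0$ so that the solutions $\rho_l\in(0,1)$ of $\rho_l/(1-\rho_l^2)=\lambda\sigma_l$ satisfy $\sum_lI(\rho_l)=R$. Put $t_l=\lambda\sigma_l\rho_l$, so that $(1+t_l)^2-\lambda^2\sigma_l^2=1/(1-\rho_l^2)$. Define the mean-zero variable
$$
H=\tfrac12\sum_lt_l\big(\|\delta_l\|_2^2+\|x_l\|_2^2-2n\big).
$$
If $D$ has singular values $s_i\le1$, a Gaussian integral in its singular bases gives
$$
\mathbb Ee^{\lambda n\langle G,D\rangle-H}=\prod_le^{nt_l}\prod_{i=1}^n\big((1+t_l)^2-\lambda^2\sigma_l^2s_i^2\big)^{-1/2}\le e^{n(\lambda\Psi(R)-R)}.
$$
Sum over $\mathcal D$ and apply Jensen's inequality. Since $H$ is centered and does not depend on $D$, the claim follows.

There are at most $(en)^{kn}$ supports of size $kn$. On each support, the spectral unit ball has a $(1/\log n)$-net of size at most $(3\log n)^{kn}$. The maximum of a linear functional over the ball is at most $(1-1/\log n)^{-1}$ times its maximum over the net. Apply the claim with $R=k\log(3en\log n)$ and use (12). This proves all the upper bounds, including the one for signed permutations.

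**Lower bound.** We build a fractional matching from a correlated Gaussian pair. Put $\zeta=(\log n)^{-1/4}$ and $R=(1-\zeta)\log n$, and let $\rho$ attain $\Psi(R)$.

Let $u_i=(\delta_{l,i})_l$ and $v_j=(x_{l,j})_l$. Then $G_{ij}=\omega(u_i,v_j)/n$, where $\omega(u,v)=\sum_l\sigma_lu(l)v(l)$. Let $\mathbb Q$ be the law under which the pairs $(u(l),v(l))$ are independent standard Gaussian pairs with correlations $\rho_l$. Let $\Lambda$ be its density with respect to the product of its marginals:
$$
\log\Lambda(u,v)=\sum_l\Big(I(\rho_l)+\frac{v(l)^2}2-\frac{(v(l)-\rho_lu(l))^2}{2(1-\rho_l^2)}\Big).
$$
Under $\mathbb Q$, this has mean at most $R$ and variance $\sum_l\rho_l^2\le2R$. Chebyshev's inequality gives $\mathbb Q(\Lambda>n^{1-\zeta/2})\le8\zeta^2$.

Define
$$
M_{ij}=\tfrac1n\Lambda(u_i,v_j)\,\mathbf 1\{\Lambda(u_i,v_j)\le n^{1-\zeta/2}\}.
$$
Given $(u_1,v_1)$, the sum $\sum_{j\ge2}M_{1j}$ has mean at most $1$ and variance at most $n^{-\zeta/2}$. Also, $M_{11}\le n^{-\zeta/2}\le\zeta^4$ for large $n$. So, given $(u_1,v_1)$, row $1$ has sum above $1+2\zeta$ with probability at most $\zeta^2$. The same holds for column $1$.

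Set to zero every row and column of $M$ whose sum exceeds $1+2\zeta$, and divide by $1+2\zeta$. The result $\widetilde M$ is doubly substochastic. By Birkhoff's theorem, $\max_\Pi\langle G,\Pi\rangle\ge\sum_{ij}\widetilde M_{ij}|G_{ij}|$. Symmetry and a change of measure for $(u_1,v_1)$ give
$$
\mathbb E\max_\Pi\langle G,\Pi\rangle\ge\frac{\mathbb E_{\mathbb Q}\big[|\omega(u_1,v_1)|\,\mathbf 1_{\mathcal G}\big]}{1+2\zeta}.
$$
Here the other vectors keep their original law, and $\mathcal G$ is the event that entry $(1,1)$ survives both truncations. Its complement has probability at most $10\zeta^2$.

Under $\mathbb Q$, the variable $\omega$ has mean $\Psi(R)$ and variance at most $2\|\sigma\|_2^2$. For large $n$, the point $\sigma/(2\|\sigma\|_2)$ is feasible in the definition of $\Psi(R)$, so $\|\sigma\|_2\le2\Psi(R)$. Hence $\mathbb E_{\mathbb Q}\omega^2\le9\Psi(R)^2$. By Cauchy–Schwarz and (12),
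$$
\mathbb E\max_\Pi\langle G,\Pi\rangle\ge\frac{1-3\sqrt{10}\,\zeta}{1+2\zeta}\sqrt{1-\zeta}\;\Psi(\log n).
$$

**Muon's gain.** The triangle inequality gives $\mathbb E\|G\|_*\le\sum_l\sigma_l$. Let $U,V$ have columns $\delta_l,x_l$. For $r\le n$, we have $\|G\|_*\ge n^{-1}s_{\min}(U)s_{\min}(V)\sum_l\sigma_l$. If $r=o(n)$, both smallest singular values are $(1-o(1))\sqrt n$ with probability tending to one. ∎

*Proof of Theorem 5.* Fix $\theta\in(0,1/2)$. The winner of column $j$ maximizes $|u_i^\top\hat v_j|$, where $\hat v_j$ is the unit vector along $\operatorname{diag}(\sigma)v_j$. Given $v_j$, these are $n$ independent absolute standard Gaussians. Their maximum is below $\sqrt{2(1-\theta)\log n}$ with probability at most $\exp(-n^{\theta-o(1)})$. With probability tending to one, every winning row therefore has $\|u_i\|_2^2\ge2(1-\theta)\log n$.

We have $\mathbb Ee^{(1-\theta)\|u_i\|_2^2/2}=\theta^{-r/2}=n^{o(1)}$. So the expected number of rows this large is at most $n^{2\theta-\theta^2+o(1)}$. With probability tending to one there are at most $n^{2\theta}$ of them, and one of them wins at least $n^{1-2\theta}$ columns.

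The rows of $\mathcal S(G)$ have disjoint supports, so $n^{1/2-\theta}\le\|\mathcal S(G)\|_2\le n^{1/2}$. Finally, with probability tending to one,
$$
\langle G,\mathcal S(G)\rangle\le\max_{i,j}|\omega(u_i,v_j)|\le C\log n\sum_l\sigma_l .
$$
Since $\theta$ was arbitrary, the theorem follows. ∎
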